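\documentclass[letterpaper,11pt]{article}

\title{Short Proofs of the Maximum Likelihood Degrees for Bivariate Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\pp}{\mathbb{P}}

\begin{document}
\maketitle

\begin{abstract}
Ho\c{s}ten and Sullivant determined the number of complex solutions to the score equations for bivariate data that are missing at random. It is nine for normal data and an alternating sum of poly-Bernoulli numbers for multinomial data. We prove each result by a change of variables. In the normal case, one application of B\'ezout's theorem replaces a computer calculation. In the multinomial case, a critical $m\times n$ table becomes a configuration of $m+n$ points on a line segment, and the critical points are counted by the orders in which these points can occur.
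\end{abstract}

\section{Introduction}

When two variables $X_1$ and $X_2$ are measured on a sample, some subjects often supply only the first and others only the second. If the values are missing at random, the mechanism that removed them can be ignored in likelihood inference \cite{LR}. Each complete case then contributes a joint density to the likelihood, and each incomplete case contributes a marginal density. For complete cases $Y_j$, lone observations $Z_j$ of $X_1$, and lone observations $W_j$ of $X_2$, the function to be maximized is
$$\ell(\theta)=\sum_j\log f(Y_j\mid\theta)+\sum_j\log f_1(Z_j\mid\theta)+\sum_j\log f_2(W_j\mid\theta).$$

For normal and multinomial models the derivatives of $\ell$ are rational. The number of their common complex zeros, for generic data, is the \emph{maximum likelihood degree}, or ML-degree \cite{CHKS}. Here \emph{generic} means outside a proper algebraic subset.

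Ho\c{s}ten and Sullivant \cite{HS} found the ML-degree of both models. For the normal model they used a Gr\"obner basis computation on a random instance. For the multinomial model they first quoted the theorem that equates the ML-degree with the number of bounded regions of a hyperplane arrangement \cite{CHKS,V}. They then classified those regions in four lemmas, one of them with four cases, and finished with Brewbaker's enumeration of lonesum matrices \cite{Br}. Khera, Lundberg and Melczer \cite{KLM} later rewrote the answer as a positive sum, starting from the same classification. We are not aware of other proofs.

This paper proves all the results of \cite{HS} on the two models, namely its Theorems 2.1, 3.1 and 3.2. Section~\ref{sec:normal} treats the normal model by hand, using only the theorems of B\'ezout and Sard. This takes more print than a call to a computer algebra system, but it removes both the computation and the assumption that the instance computed was generic. Section~\ref{sec:discrete}, which can be read independently, treats the multinomial model. It uses only convexity, and needs none of the three ingredients of the original proof.

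\section{Normal Random Variables}\label{sec:normal}

Let $(X_1,X_2)\sim\mathcal N(\mu,\Sigma)$ with $\Sigma=(\sigma_{ij})$. Suppose there are $n\ge3$ complete cases, with mean $\overline Y$ and covariance matrix $C=(c_{ij})$. Suppose also that there are $r\ge2$ lone values of $X_1$, with mean $\overline Z$ and variance $V_1$, and $s\ge 2$ lone values of $X_2$, with mean $\overline W$ and variance $V_2$. (The divisors are $n$, $r$ and $s$.) These nine statistics fill an open subset of $\rr^9$, so we may take them as the data. With $d=\mu-\overline Y$ we have, up to a constant,
\begin{multline}\label{eq:lik}
-2\ell=n\Big[\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}C)+d^\top\Sigma^{-1}d\Big]\\
+r\Big[\log\sigma_{11}+\frac{V_1+(\overline Z-\mu_1)^2}{\sigma_{11}}\Big]
+s\Big[\log\sigma_{22}+\frac{V_2+(\overline W-\mu_2)^2}{\sigma_{22}}\Big].
\end{multline}
We seek complex critical points with $\sigma_{11}\sigma_{22}\det\Sigma\ne0$. Multiply the gradient in $\mu$ by $\Sigma$, and the gradient in $\Sigma$ by $\Sigma$ on both sides. The score equations become
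\begin{equation}\label{eq:score}
d=\alpha\xi+\beta\eta,\qquad \Sigma=C+dd^\top+\gamma\,\xi\xi^\top+\delta\,\eta\eta^\top,
\end{equation}
where $\xi=(1,\sigma_{12}/\sigma_{11})^\top$, $\eta=(\sigma_{12}/\sigma_{22},1)^\top$, and
\begin{equation}\label{eq:greek}
\begin{aligned}
\alpha&=\tfrac rn(\overline Z-\mu_1),&\qquad \gamma&=\tfrac rn\big(V_1+(\overline Z-\mu_1)^2-\sigma_{11}\big),\\
\beta&=\tfrac sn(\overline W-\mu_2),& \delta&=\tfrac sn\big(V_2+(\overline W-\mu_2)^2-\sigma_{22}\big).
\end{aligned}
\end{equation}

\begin{thm}[Ho\c{s}ten--Sullivant]\label{thm:normal}
For generic data, the equations \eqref{eq:score} have exactly nine complex solutions. If $C$ is positive definite and $V_1,V_2>0$, as holds for almost every sample, then some solution is real, has $\Sigma$ positive definite, and maximizes $\ell$.
\end{thm}

We begin with two reductions. First, \eqref{eq:score} expresses $\overline Y$ and $C$ in terms of the nine coordinates $(\mu,\Sigma,\overline Z,\overline W,V_1,V_2)$. The locus $\alpha\beta\sigma_{12}=0$ in these coordinates has dimension eight. So for generic data every solution has $\alpha\beta\sigma_{12}\ne0$, and by Sard's theorem every solution is simple.

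Second, \eqref{eq:score} keeps its form when $X_1$ and $X_2$ are translated or multiplied by nonzero complex numbers. We may therefore assume that $\overline Y=0$ and $\overline Z=\overline W=1$, with $C,V_1,V_2$ generic.

The idea is now to measure $X_1$ and $X_2$ in units of $\alpha$ and $\beta$, and to take as unknowns the two regression slopes $x,y$ in those units. Put $a=1+n/r$ and $b=1+n/s$, so that $ab>1$. Define the following polynomials in $x$ and $y$:
\begin{gather*}
t=xy,\qquad u=a+x,\qquad v=b+y,\\
P=c_{12}uv-c_{22}xv^2,\qquad Q=c_{12}uv-c_{11}yu^2,\\
F=aP+Q+(1-t)\big(V_1yu^2-c_{12}uv+a(a-1)y+a-t\big),\\
G=P+bQ+(1-t)\big(V_2xv^2-c_{12}uv+b(b-1)x+b-t\big).
\end{gather*}
Exchanging the roles of $X_1$ and $X_2$ exchanges $F$ and $G$. Finally, put
\begin{equation}\label{eq:sigma}
\sigma=c_{12}uv+t-1-\frac{P+Q}{1-t}.
\end{equation}

\begin{lemma}\label{lem:reduce}
For generic data, the solutions of \eqref{eq:score} are in bijection with the solutions of $F=G=0$ at which $xyuv(1-t)\ne0$ and $\sigma\ne0$.
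\end{lemma}

\begin{proof}
Given a solution of \eqref{eq:score}, divide $X_1$ by $\alpha$ and $X_2$ by $\beta$. In the new units $\alpha=\beta=1$. Write $\xi=(1,y)^\top$ and $\eta=(x,1)^\top$ in these units. Then $t=\sigma_{12}^2/(\sigma_{11}\sigma_{22})$ is neither $0$ nor $1$. The first equation of \eqref{eq:score} reads $\mu=(1+x,1+y)^\top$, and $\alpha=\beta=1$ then reads $\overline Z=u$, $\overline W=v$. Thus $u$ and $v$ are the nonzero factors by which we rescaled, and the second equation of \eqref{eq:score} is
\begin{align*}
\sigma_{12}/y&=c_{11}u^2+(1+x)^2+\gamma+x^2\delta,\\
\sigma_{12}&=c_{12}uv+(1+x)(1+y)+y\gamma+x\delta,\\
\sigma_{12}/x&=c_{22}v^2+(1+y)^2+y^2\gamma+\delta.
\end{align*}
Subtracting $x$ times the last line from the middle one gives $\gamma$. Subtracting $y$ times the first gives $\delta$. So the three lines are equivalent to
\begin{equation}\label{eq:solved}
y\gamma=-1-y-\frac{P}{1-t},\qquad x\delta=-1-x-\frac{Q}{1-t},\qquad \sigma_{12}=\sigma.
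\end{equation}
Since $\overline Z-\mu_1=a-1=n/r$, the definition of $\gamma$ in \eqref{eq:greek} says that
$$V_1yu^2+(a-1)^2y-\sigma_{12}-(a-1)y\gamma=0.$$
By \eqref{eq:solved} the left side is $F/(1-t)$. In the same way, the definition of $\delta$ says that $G=0$.

Conversely, take $(x,y)$ as in the statement, and set $\mu=(1+x,1+y)^\top$ and $(\sigma_{11},\sigma_{12},\sigma_{22})=(\sigma/y,\sigma,\sigma/x)$. Then $\sigma_{11}\sigma_{22}\det\Sigma\neq0$, and the same equivalences show that $(\mu,\Sigma)$ solves \eqref{eq:score} for the data rescaled by $u$ and $v$, with $\alpha=\beta=1$. Undoing the rescaling gives the inverse map.
\end{proof}

The side conditions in Lemma~\ref{lem:reduce} turn out to be automatic.

\begin{lemma}\label{lem:clean}
For generic data, every solution of $F=G=0$ in $\cc^2$ is simple and has $xyuv(1-t)\ne0$ and $\sigma\ne0$.
\end{lemma}

\begin{proof}
At a solution with $t=1$ we have $aP+Q=P+bQ=0$, so $P=Q=0$. That is, $c_{12}uv=c_{22}xv^2=c_{11}yu^2$. Hence $u^2v^2\det C=0$, so all three terms vanish and $u=v=0$. But then $t=ab\ne1$, a contradiction.

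The two lines $yu=0$ meet the two lines $xv=0$ only at $(0,0)$ and $(-a,-b)$, and
$$F(0,0)=a(1+abc_{12})\ne0,\qquad F(-a,-b)=a(1-ab)^2\ne0.$$
So $F$ has finitely many zeros on $yu=0$, and $xv\ne0$ at each of them. These zeros do not depend on $V_2$, which occurs in $G$ with coefficient $(1-t)xv^2$. For generic $V_2$, then, no solution has $yu=0$. By symmetry none has $xv=0$.

Where $xyuv(1-t)\ne0$, the system can be written as $\phi(x,y)=(V_1,V_2)$, for a regular map $\phi$ that does not involve $V_1,V_2$. The function $\sigma$ does not involve them either, and it is not identically zero because $\sigma(-a,-b)=ab-1$. A generic $(V_1,V_2)$ lies off the image of the curve $\sigma=0$, and it is a regular value of $\phi$ by Sard's theorem.
\end{proof}

We use B\'ezout's theorem in the following form \cite[Chapter IV, \S2.1]{Sh}. If three forms of bidegrees $(d_i,e_i)$ have finitely many common zeros in $\pp^1\times\pp^2$, then they have $d_1e_2e_3+e_1d_2e_3+e_1e_2d_3$ of them, counted with multiplicity.

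\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Treat $t$ as a third unknown, subject to $xy=t$. Substituting
$$uv=bx+ay+ab+t,\qquad yu^2=tx+a^2y+2at,\qquad xv^2=b^2x+ty+2bt$$
makes $F$ and $G$ linear in $(x,y)$ and quadratic in $t$. Homogenize, with $t\in\pp^1$ and $(x:y:z)\in\pp^2$. The equations $F=0$, $G=0$, $xy=tz^2$ have bidegrees $(2,1)$, $(2,1)$, $(1,2)$, so their B\'ezout number is
$$4+4+1=9.$$
By Lemmas~\ref{lem:reduce} and~\ref{lem:clean}, it remains to exclude solutions at infinity.

At $t=\infty$ the third equation gives $z=0$. The coefficients of $t^2$ in $F$ and $G$ are then $-V_1x$ and $-V_2y$, which cannot both vanish.

If $t$ is finite and $z=0$, then $xy=0$, and by symmetry we may take $(x,y,z)=(0,1,0)$. There $G$ is a quadratic in $t$ with leading coefficient $-V_2$, and it does not involve $V_1$. In $F$ the coefficient of $V_1$ is $a^2(1-t)$. So for generic $V_1$ the only possible common root is $t=1$, where $F=a\big((a+1)c_{12}-ac_{11}-c_{22}\big)\ne0$. This completes the count.

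Now let $C$ be positive definite with least eigenvalue $\epsilon$, let $V_1,V_2>0$, and let $(\mu,\Sigma)$ be real with $\Sigma$ having eigenvalues $\lambda_1\ge\lambda_2>0$. The last two brackets of \eqref{eq:lik} are bounded below, and the first is at least
$$\sum_{i=1}^2\Big(\log\lambda_i+\frac{\epsilon}{\lambda_i}\Big)+\frac{|d|^2}{\lambda_1}.$$
An upper bound on $-2\ell$ therefore keeps both $\lambda_i$ in a compact subset of $(0,\infty)$ and keeps $d$ bounded. Hence $\ell$ attains its maximum, necessarily at a solution of \eqref{eq:score}.
\end{proof}

Regression slopes are standard parameters for incomplete normal samples \cite{LR}, and B\'ezout's theorem has been used for other Gaussian ML-degrees \cite{BHR,CMR}. The step particular to this proof is the rescaling by $\alpha$ and $\beta$, which leaves no extraneous solutions to subtract from the B\'ezout number.

\section{Multinomial Random Variables}\label{sec:discrete}

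Now let $X_1$ take values in $[m]$ and $X_2$ in $[n]$, with joint probabilities $p_{ij}$. The notation of Section~\ref{sec:normal} is no longer in force, and a subscript $+$ denotes summation over that index. The data are counts $t_{ij}$ of complete cases, $r_i$ of lone values of $X_1$, and $s_j$ of lone values of $X_2$. Call their total $N$. Then
$$\ell(p)=\sum_{i,j}t_{ij}\log p_{ij}+\sum_i r_i\log p_{i+}+\sum_j s_j\log p_{+j},\qquad p_{++}=1.$$
At a critical point all the partial derivatives of $\ell$ are equal to one multiplier. Since $\sum p_{ij}\,\partial\ell/\partial p_{ij}=N$ identically, that multiplier is $N$ exactly when $p_{++}=1$. The critical points are thus the complex tables, with nonzero entries and margins, that satisfy
\begin{equation}\label{eq:lagrange}
\frac{t_{ij}}{p_{ij}}+\frac{r_i}{p_{i+}}+\frac{s_j}{p_{+j}}=N\qquad\text{for all }i,j.
\end{equation}

Write $S(m,k)$ for the number of partitions of $[m]$ into $k$ nonempty blocks, and write
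$$B(m,n)=\sum_{i=0}^m(-1)^{m-i}\,i!\,S(m,i)\,(i+1)^n$$
for the poly-Bernoulli numbers of negative index.

\begin{thm}[Ho\c{s}ten--Sullivant]\label{thm:count}
For all positive data, the number of complex solutions of \eqref{eq:lagrange} is the ML-degree, and it equals
\begin{equation}\label{eq:count}
\sum_{k\ge1}(k!)^2S(m,k)S(n,k)=\sum_{k=0}^m\sum_{l=0}^n(-1)^{k+l}\binom mk\binom nl B(m-k,n-l).
\end{equation}
All solutions are real. Among the regions cut out of $p_{++}=1$ by the hyperplanes $p_{ij}=0$, $p_{i+}=0$, $p_{+j}=0$, each bounded region contains exactly one solution and the others contain none. Exactly one solution is nonnegative, and it maximizes $\ell$.
\end{thm}

The arXiv version of \cite{HS} prints the sign as $(-1)^{m+n-k-l}$. This is a misprint, since it gives $-1$ for $(m,n)=(1,2)$. Both sides of \eqref{eq:count} appear in \cite{KLM} in the form given here.

The idea of the proof is that, by \eqref{eq:lagrange}, the ratio $t_{ij}/p_{ij}$ is a column term minus a row term. We take these $m+n$ terms as the unknowns.

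\begin{lemma}\label{lem:dual}
The formula $p_{ij}=t_{ij}/(y_j-x_i)$ puts the solutions of \eqref{eq:lagrange} in bijection with the solutions $(x,y)\in\cc^m\times\cc^n$, with nonzero denominators, of
\begin{equation}\label{eq:points}
\frac{r_i}{x_i}+\sum_j\frac{t_{ij}}{x_i-y_j}=0\quad(i\in[m]),\qquad
\frac{s_j}{y_j-N}+\sum_i\frac{t_{ij}}{y_j-x_i}=0\quad(j\in[n]).
\end{equation}
\end{lemma}

\begin{proof}
Given $p$, set $x_i=r_i/p_{i+}$ and $y_j=N-s_j/p_{+j}$. Then \eqref{eq:lagrange} says that $p_{ij}=t_{ij}/(y_j-x_i)$, and summing along rows and columns gives \eqref{eq:points}. Conversely, given $(x,y)$, define $p$ by this formula. Then \eqref{eq:points} says that $p_{i+}=r_i/x_i$ and $p_{+j}=s_j/(N-y_j)$. These relations recover $(x,y)$ from $p$ and give \eqref{eq:lagrange}.
\end{proof}

Passing from probabilities to ratios of data to probabilities is in the spirit of likelihood duality \cite{Ro}. The system \eqref{eq:points} that it produces is an instance of the enharmonic equations of Abrams and Kenyon \cite{AK}; see also \cite{Lu}. The two convexity arguments below are the ones they use for general graphs, and go back to the Gauss--Lucas theorem and to Stieltjes. We give both in full.

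\begin{lemma}\label{lem:real}
In every solution of \eqref{eq:points}, all $x_i$ and $y_j$ lie in the real interval $(0,N)$. The smallest of them is an $x_i$ and the largest is a $y_j$.
\end{lemma}

\begin{proof}
Conjugating the first equation gives
$$\frac{r_i}{|x_i|^2}(x_i-0)+\sum_j\frac{t_{ij}}{|x_i-y_j|^2}(x_i-y_j)=0.$$
So $x_i$ is an average, with positive weights, of the points $0,y_1,\dots,y_n$, all of which differ from it. Likewise $y_j$ is such an average of $N,x_1,\dots,x_m$. Hence no $x_i$ or $y_j$ is a vertex of the convex hull of all these points in $\cc$. The hull is therefore the segment $[0,N]$, and the $x_i,y_j$ lie strictly inside it. Since $x_i>0$, the first average shows that some $y_j$ exceeds $x_i$. Since $y_j<N$, the second shows that some $x_i$ is less than $y_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Read the points of a solution from left to right. By Lemma~\ref{lem:real} they fall into alternating runs
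\begin{equation}\label{eq:cell}
0<x_{I_1}<y_{J_1}<x_{I_2}<\cdots<x_{I_k}<y_{J_k}<N,
\end{equation}
where $(I_1,\dots,I_k)$ and $(J_1,\dots,J_k)$ are ordered partitions of $[m]$ and $[n]$ into nonempty blocks, and no order is imposed within a block. The number of such pairs of partitions is the left side of \eqref{eq:count}.

The inequalities \eqref{eq:cell} define disjoint, nonempty, bounded, open convex sets in $\rr^{m+n}$, one for each pair. On each set, the function
$$\Phi=\sum_i r_i\log x_i+\sum_j s_j\log(N-y_j)+\sum_{i,j}t_{ij}\log|y_j-x_i|$$
has negative definite Hessian and tends to $-\infty$ at the boundary. So it has exactly one critical point there. The critical equations of $\Phi$ are \eqref{eq:points}, so Lemma~\ref{lem:dual} gives the count. Positive data are Zariski dense, so this count is the ML-degree.

To obtain the right side of \eqref{eq:count}, use $\sum_m k!\,S(m,k)\,z^m/m!=(e^z-1)^k$ to get
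$$\sum_{m,n\ge0}B(m,n)\frac{z^mw^n}{m!\,n!}=\sum_{i\ge0}(1-e^{-z})^ie^{(i+1)w}=\frac{e^{z+w}}{1-(e^z-1)(e^w-1)}.$$
Multiply by $e^{-z-w}$, expand the last expression as a geometric series, and compare coefficients.

Finally, every solution $p$ is real by Lemmas~\ref{lem:dual} and~\ref{lem:real}. Put absolute values inside the logarithms in $\ell$. On a bounded region, $\ell$ is strictly concave and tends to $-\infty$ at the boundary, so its only critical point is its maximum. The positive tables form one such region. In an unbounded region, every point starts a ray that stays in the region. Along that ray none of $|p_{ij}|,|p_{i+}|,|p_{+j}|$ can decrease, and at least one increases. So $\ell$ has a positive directional derivative, and the point is not critical.
\end{proof}

The combinatorics used above is known. The orders \eqref{eq:cell} are a class of Callan permutations counted by B\'enyi and Hajnal \cite[Theorem 16]{BH}, and the generating function for $B(m,n)$ goes back to Kaneko \cite{Ka}. What shortens the proof is Lemma~\ref{lem:dual}, which lets these orders label the critical points directly. For example, when $m=2$ there is one order with $k=1$ and there are $2(2^n-2)$ with $k=2$, which gives the value $2^{n+1}-3$ recorded in \cite{HS}.

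\begin{thebibliography}{99}

\bibitem{AK} A.~Abrams and R.~Kenyon. Fixed-energy harmonic functions. \emph{Discrete Analysis} (2017). arXiv:1505.05785.

\bibitem{BH} B.~B\'enyi and P.~Hajnal. Combinatorial properties of poly-Bernoulli relatives. \emph{Integers} {\bf 17} (2017), A31. Numbering follows arXiv:1602.08684.

\bibitem{Br} C.~Brewbaker. \emph{Lonesum $(0,1)$-matrices and poly-Bernoulli numbers.} Master's Thesis, Iowa State University, 2005.

\bibitem{BHR} M.-L.~Buot, S.~Ho\c{s}ten, and D.~Richards. Counting and locating the solutions of polynomial systems of maximum likelihood equations, II: The Behrens--Fisher problem. \emph{Statist. Sinica} {\bf 17} (2007), 1343--1354.

\bibitem{CHKS} F.~Catanese, S.~Ho\c{s}ten, A.~Khetan, and B.~Sturmfels. The maximum likelihood degree. \emph{Amer. J. Math.} {\bf 128} (2006), 671--697.

\bibitem{CMR} J.~I.~Coons, O.~Marigliano, and M.~Ruddy. Maximum likelihood degree of the two-dimensional linear Gaussian covariance model. \emph{Algebr. Stat.} {\bf 11} (2020), 107--123.

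\bibitem{HS} S.~Ho\c{s}ten and S.~Sullivant. The algebraic complexity of maximum likelihood estimation for bivariate missing data. In \emph{Algebraic and Geometric Methods in Statistics}, Cambridge University Press, 2010, 123--133. Numbering follows arXiv:0709.0935.

\bibitem{Ka} M.~Kaneko. Poly-Bernoulli numbers. \emph{J. Th\'eor. Nombres Bordeaux} {\bf 9} (1997), 221--228.

\bibitem{KLM} J.~Khera, E.~Lundberg, and S.~Melczer. Asymptotic enumeration of lonesum matrices. arXiv:1912.08850.

\bibitem{LR} R.~Little and D.~Rubin. \emph{Statistical Analysis with Missing Data.} Wiley, Hoboken, 2002.

\bibitem{Lu} B.~Lutz. Electrical networks and hyperplane arrangements. \emph{Adv. in Appl. Math.} {\bf 110} (2019). arXiv:1709.01227.

\bibitem{Ro} J.~I.~Rodriguez. Maximum likelihood for dual varieties. arXiv:1405.5143.

\bibitem{Sh} I.~R.~Shafarevich. \emph{Basic Algebraic Geometry 1.} Second edition, Springer, Berlin, 1994.

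\bibitem{V} A.~Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. \emph{Compositio Math.} {\bf 97} (1995), 385--401.

\end{thebibliography}
\end{document}
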